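# On the growth factor of the successive supersymmetric rank-1 decomposition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The successive supersymmetric rank-1 decomposition of a real tensor repeatedly subtracts a best rank-1 approximation $\lambda_ku_k^m$ of the residual. For orders $m\ge3$, the sequence $\{|\lambda_k|\}$ need not decrease. We ask how fast it can grow. We prove that $|\lambda_k|\le(27k)^{1/4}|\lambda_1|$ in every order and dimension, and that the exponent $1/4$ is best possible for orders 3 and 4 when the dimension is unrestricted. For $m\ge5$, we show that the best exponent lies between $1/m$ and $1/4$. For every fixed $m\ge3$, the worst-case growth lies between two positive powers of the dimension.

KEY WORDS: higher-order tensors; rank-1 approximation; greedy method; spectral norm; growth factor

## 1. INTRODUCTION

Wang and Qi [1] proved that a real supersymmetric tensor can be expanded as $\sum_k\lambda_ku_k^m$ by subtracting best rank-1 approximations one after another. The number $|\lambda_k|$ is the spectral norm of the $k$th residual, and for matrices it never increases. Using an example from [2], they observed that it can increase for third-order tensors, and they proved that $|\lambda_{k+1}|<2|\lambda_k|$.

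The pivots in Gaussian elimination with complete pivoting can also at most double in one step, and their long-run behaviour is the subject of Wilkinson's growth factor problem [3]. We consider the corresponding question for tensors: *how large can $|\lambda_k|/|\lambda_1|$ be?*

Later work on this method treats the rank of the residual [4], the decay of its Frobenius norm [5], stability near orthogonally diagonalizable tensors [6], and finite decompositions [7]. The method is also an instance of matching pursuit, whose worst-case convergence exponent in the Hilbert norm is known [8, 9]. These results do not determine the growth of the spectral norm. We know of no published bound that is independent of the dimension and better than exponential in $k$, and of no published tensor with $|\lambda_k|>2|\lambda_1|$.

The contributions of this paper are the following.

- We prove that $|\lambda_k|\le(27k)^{1/4}|\lambda_1|$ for every tensor.
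- For each $m\ge3$ and $0<\beta<1/\max\{4,m\}$, we construct tensors whose coefficients grow by a factor $ck^\beta$ within $k$ steps, with no ties along the way. Thus the growth exponent is exactly $1/4$ for $m=3,4$.
- For the same $m$ and $\beta$, the worst growth in dimension $n$ lies between $cn^\beta$ and $(27n^{m-1})^{1/4}$.

We do not determine the exponent in $k$ for $m\ge5$, or the exponent in $n$. The constants in the lower bounds are very small.

We now fix notation. The space of real supersymmetric tensors of order $m$ and dimension $n$ is $\mathscr S_{m,n}$. We identify a tensor $T$ with its form $Tx^m$, and call the vector $Tx^{m-1}$ its *gradient* at $x$, omitting the factor $m$. The Frobenius norm is $\|T\|$, and $\|T\|_\sigma=\max_{\|x\|=1}|Tx^m|$. By Banach's theorem [10], $\|T\|_\sigma$ is also the norm of $T$ as a multilinear form. Forms on a subspace are extended by orthogonal projection.

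A form is *quadratic in* a subspace $F$ if each monomial has degree at least two in the coordinates of $F$. Its gradient then vanishes on $F^\perp$. A *packet* of size $|c|$ is a form $c\prod_{i=1}^m\langle y_i,x\rangle$ whose *factors* satisfy $\|y_i\|\le1$. By polarization, it is a sum of $2^m$ terms $\pm y^m$ with $\|y\|^m=O(|c|)$.

## 2. THE GROWTH FACTOR AND ITS UPPER BOUND

The method of [1] is as follows.

*Algorithm 2.1*

Set $T^{(1)}=T$. While $T^{(k)}\ne0$, choose a unit vector $u_k$ maximizing $|T^{(k)}u^m|$, and set
$$\lambda_k=T^{(k)}u_k^m,\qquad T^{(k+1)}=T^{(k)}-\lambda_ku_k^m.$$

The *growth* of a run of $k$ steps is $\max_{j\le k}|\lambda_j|/|\lambda_1|$. Let $g_m(k)$ be its supremum over runs of at most $k$ steps in all dimensions. Let $\rho_m(n)$ be its supremum over all runs in $\mathscr S_{m,n}$.

The following proof inserts weights into an estimate for differences of residuals that goes back to Jones [11].

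*Theorem 2.1*

Every run satisfies
$$\lambda_k^4\le27\lambda_1^2\min\{k\lambda_1^2,\|T\|^2\}.$$
Hence $g_m(k)\le(27k)^{1/4}$ and $\rho_m(n)\le(27n^{m-1})^{1/4}$.

*Proof*

Put $a_j=|\lambda_j|$. By restarting at the smallest of $a_1,\dots,a_k$ and rescaling, we may assume that $a_j\ge a_1=1$. Then $k\le\sum a_j^2\le\|T\|^2$, so it suffices to prove $a_k^4\le27k$. Since $a_2\le2$, we may assume $a_k\ge3$.

For weights $0=w_0\le w_1\le\cdots$, put
$$Z_l=\sum_{j\le l}w_j\lambda_ju_j^m,\qquad B_l=\sum_{j\le l}(w_j-w_{j-1})a_j.$$
Summation by parts gives $\|Z_l+w_lT^{(l+1)}\|_\sigma\le B_l$. As $T^{(l+1)}u_l^m=0$,
$$\|Z_l\|^2-\|Z_{l-1}\|^2\le2w_la_lB_l-w_l^2a_l^2=B_l^2-(w_{l-1}a_l-B_{l-1})^2.$$
Also $\|Z_{k-1}\|\ge w_{k-1}a_k-B_{k-1}$. If the last quantity is non-negative, summation yields
$$\sum_{l<k}w_la_{l+1}(w_la_{l+1}-2B_l)\le0.\tag{1}$$

Let $a_l^*=\min_{l\le j\le k}a_j$ and $w_l=\min\{\max\{a_{l+1}^*/2,1\},a_k/3\}$. If $l\ge2$ and $w_l>w_{l-1}$, then $a_l=a_l^*\le2w_{l-1}$. Therefore $B_l\le w_l^2$, and (1) applies.

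The $l$th term of (1) is at least $w_l^2a_{l+1}(a_{l+1}-2w_l)$. This is non-negative if $w_l>1$, is at least $-1$ if $w_l=1$, and equals $a_k^4/27$ for $l=k-1$. Hence $a_k^4\le27k$.

Finally, each of the $n^{m-1}$ fibres of $T$ has length at most $|\lambda_1|$, so $\|T\|^2\le n^{m-1}\lambda_1^2$. □

## 3. AUXILIARY CONSTRUCTIONS

From now on, $m\ge3$ and $0<\beta<1/\max\{4,m\}$ are fixed. We first give a Gram matrix for which the greedy rule produces growth. Fix $\kappa\in[29/30,1)$ with $4\beta+4(1-\kappa)<1$.

*Lemma 3.1*

Let $L<L_0$ be positive integers and $\alpha_\ell=(L_0/(L_0+1-\ell))^\beta$ for $1\le\ell\le L+1$. There are a positive definite $L\times L$ matrix $H$ with unit diagonal and a vector $g$ with $\|g\|_1=O(L)$ such that the vectors $b_\ell=H(g-\sum_{i<\ell}\alpha_ie_i)$ satisfy
$$b_\ell(\ell)=\alpha_\ell,\qquad b_\ell(i)=\kappa\alpha_\ell\quad(i>\ell),\qquad0\le b_\ell(i)\le0.4\alpha_\ell\quad(i<\ell).$$

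*Proof*

Put $\gamma_\ell=\alpha_{\ell+1}/\alpha_\ell-1\le\beta/(L_0-\ell)$. For $\ell<i$, define
$$H_{\ell i}=H_{i\ell}=-\kappa\gamma_\ell-(1-\kappa)(1+\gamma_\ell)1_{i=\ell+1}.$$
The matrix $(1/\max\{i,j\})_{i,j\ge1}$ has operator norm 4 [12, Theorem 341]. Hence $\|H-I\|_2\le4\beta+4(1-\kappa)<1$.

Take $g=H^{-1}(1,\kappa,\dots,\kappa)^\top$, so that $\|g\|_1\le\sqrt L\|g\|=O(L)$. The two equalities, and $b_{\ell+1}(\ell)=0$, follow by induction. For $i<\ell$,
$$0\le b_\ell(i)\le\gamma_i\sum_{l>i}\alpha_l+2(1-\kappa)\alpha_{i+1}\le\Big(\frac\beta{1-\beta}+\frac1{15}\Big)\alpha_{i+1}\le0.4\alpha_\ell.\qquad\square$$

We shall realize $H$ by large blocks of rank-1 tensors. The estimate that makes this possible is proved one factor at a time, in the manner of hypercontractive inequalities [13].

*Lemma 3.2*

Let $0<\delta\le1$. For $1\le s\le t$, let $v_{s,0},v_{s,1}\in\mathbb R^2$ be unit vectors with inner product $\epsilon_s\in[0,\delta^4/11^5]$. For $a\in\{0,1\}^t$, let $v_a=\bigotimes_sv_{s,a_s}$, and put $[x]=\max\{\delta\|x\|,\max_a|\langle v_a,x\rangle|\}$. Then
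$$\sum_a|\langle v_a,x\rangle|^m\le\prod_s(1+(2\epsilon_s)^m)\,\|x\|^{5/2}[x]^{m-5/2}.$$

*Proof*

The case $t=0$ is trivial. Let $x_0,x_1$ be the contractions of $x$ with $v_{t,0},v_{t,1}$. We may assume $1=\|x_0\|\ge\|x_1\|$. Write $x_1=\epsilon_tx_0+(1-\epsilon_t^2)^{1/2}x'$ and $h=\|x'\|$. Then $\|x\|^2=1+h^2$ and $[x_0],[x_1]\le[x]$.

If $h\le\delta\epsilon_t$, then $\|x_1\|\le2\epsilon_t$ and $[x_1]\le2\epsilon_t[x_0]$. The induction hypothesis for $x_0$ and $x_1$ gives the claim.

If $\delta\epsilon_t<h<10\epsilon_t$, then $\|x_1\|^{5/2}\le(11\epsilon_t)^{5/2}\le h^2$. If $h\ge10\epsilon_t$, then $\|x_1\|^{5/2}\le(1.1h)^2$. In both cases $1+\|x_1\|^{5/2}\le(1+h^2)^{5/4}$, and the induction hypothesis again suffices. □

Split $1,\dots,LM$ into $L$ consecutive *blocks* of even length $M$, and put $\sigma_i=(-1)^i$. For $t\in\{0,1/M,\dots,1\}$, define the diagonal tensor $D_\ell(t)=\sum_i\sigma_i\chi_ie_i^m$ as follows. On block $\ell'\ne\ell$, let $\chi_i=tH_{\ell\ell'}$. On block $\ell$, let $\chi_i=1$ at the first $tM$ indices and $\chi_i=0$ at the others.

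*Lemma 3.3*

Let $H$ be positive definite with unit diagonal, and let $\varepsilon>0$. There are $M_0,C_0$ such that, for every $M=2^jM_0$ with $j\ge0$, some space $W$ of dimension at most $C_0M$ contains unit vectors $v_1,\dots,v_{LM}$ with the following properties.

(a) $\sum_{l\ne i}|\langle v_l,v_i\rangle|^{2m-2}\le\varepsilon$ for each $i$.

(b) Let $X_\ell(t)$ be the sum of $\sigma_iv_i^m$ over the first $tM$ indices of block $\ell$. For every $x\in W$ with $\|x\|\le1$, there is $y\in\mathbb R^{LM}$ such that, for all $\ell,t$,
$$\|y\|\le\|x\|+\varepsilon,\quad\|(\langle v_i,x\rangle)_i-y\|_{2m-2}\le\varepsilon,\quad|X_\ell(t)x^m-D_\ell(t)y^m|\le\varepsilon.$$

*Proof*

*A kernel on a group.* Let $q$ be large, and let $\Gamma$ be the group of subsets of $\{1,\dots,L\}\times\{1,\dots,q\}$ under symmetric difference. Let $\xi$ be $H^{1/2}$ times a uniformly random sign vector, and put
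$$h(A)=q^{-1/2}\,\mathbb E\prod_{(\ell,i)\in A}q^{-1/4}\xi_\ell.$$
Its Fourier transform has values $q^{-1/2}\mathbb E\prod_{\ell,i}(1\pm q^{-1/4}\xi_\ell)>0$. Thus $\hat h=\exp\hat\varphi$ for a real function $\varphi$ on $\Gamma$. Odd moments of $\xi$ vanish, and $|h(A)|\le q^{-1/2}(\sqrt Lq^{-1/4})^{|A|}$. Hence, uniformly in $A$,
$$\sum_{i=1}^qh(A+\{(\ell,i)\})=O_L(q^{-1/2})+\begin{cases}H_{\ell\ell'}&\text{if }A=\{(\ell',i')\},\\0&\text{otherwise.}\end{cases}\tag{2}$$
Fix $q$ so that this error is below $\varepsilon/2$.

*The vectors.* Let $\Gamma'$ be a vector space over $\mathbb Z_2$ with $Q$ elements. In this proof, $o(1)$ refers to $Q\to\infty$. For each $(A,B)\in\Gamma\times\Gamma'$, take a coordinate $s$ with label $(A,B)$ and weight $\eta_s=\varphi(A)/Q$. Add any positive number of dummy coordinates, with label and weight zero. No estimate will depend on their number.

Form the vectors $v_a$ of Lemma 3.2 with $\epsilon_s=|\eta_s|^{1/m}$. Let $\sigma_a=(-1)^{\#\{s:a_s=1,\ \eta_s\le0\}}$, and let $\pi(a)$ be the sum of the labels with $a_s=1$. Then
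$$G(a,b):=\sigma_a\sigma_b\langle v_a,v_b\rangle^m=\prod_{s:a_s\ne b_s}\eta_s.$$

Sum $G(a,b)$ over $\pi(a)=\pi(b)+(A,B)$. As a function of $(A,B)$, the result has Fourier transform $\prod_s(1+\eta_s\chi(\text{label of }s))$. If $\chi$ is trivial on $\Gamma'$, this tends to $\hat h(\chi)$. Otherwise it equals $\prod_A(1-\varphi(A)^2/Q^2)^{Q/2}$, which is independent of $\chi$ and is $1+O(1/Q)$. Inversion gives
$$\sum_{\substack{a\ne b\\\pi(a)=\pi(b)+(A,B)}}G(a,b)=\frac{h(A)-1_{A=0}+o(1)}Q+O(1/Q)1_{(A,B)=0}.\tag{3}$$
The same computation with $|\varphi|$ bounds the corresponding sum of absolute values by $O(1/Q)$.

Let block $\ell$ consist of the $a$ for which the first component of $\pi(a)$ is one of the singletons $\{(\ell,i)\}$. The blocks have equal size $M$, and each further dummy coordinate doubles both $M$ and the dimension. Order each block by the second component of $\pi(a)$. Within this order we can make the signs alternate, since a dummy coordinate reverses $\sigma_a$.

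By (2) and (3), the sum of $G(a,b)$ over the first $tM$ elements of block $\ell$ is within $\varepsilon/2+o(1)$ of $\chi_b$. Here $\chi_b=0$ if $b$ belongs to no block.

*Localization.* The sum $\sum_s\epsilon_s^m$ is independent of $Q$, while $\epsilon=\max\epsilon_s\to0$. This proves (a).

Put $\delta=\epsilon^{1/(3m)}$, $Y_a=\langle v_a,x\rangle$ and $J=\{a:|Y_a|>\delta\}$. Since $\sum_JY_a^2\le(1+|J|\epsilon)\|x\|^2$, we have $|J|\le2\delta^{-2}$. The vector $x'=x-\sum_JY_bv_b$ satisfies $\|x'\|\le3$ and $[x']\le3\delta$. By Lemma 3.2, $\|Y\|_m=O(1)$ and $\|(\langle v_a,x'\rangle)_a\|_m=o(1)$.

If $b_1,\dots,b_m$ are not all equal, then $\sum_a\prod_i\langle v_a,v_{b_i}\rangle=O(\epsilon)$. Indeed, this sum factors over $s$, with every factor at most $1+\epsilon_s^m$ and one at most $2\epsilon$. As $|J|^m\epsilon\to0$, it follows that
$$\sum_a\Big|Y_a^m-\sum_{b\in J}Y_b^m\langle v_a,v_b\rangle^m\Big|=o(1).$$
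Also $\sum_{a\notin J}|Y_a|^{2m-2}=O(\delta^{m-2})$. Together with the estimate for the sums of $G$, this proves (b), with $y$ the restriction of $Y1_J$ to the blocks. □

To obtain exact maximizers, we need a stable notion of maximum. A tensor $R$ *peaks* at a unit vector $u$ with *sharpness* $c\in(0,1]$ if $Ru^m\ne0$ and
$$|Rx^m|\le|Ru^m|\,(1-c+c\langle u,x\rangle^2)\qquad(\|x\|\le1).$$
Its best rank-1 approximation is then unique.

*Lemma 3.4*

Let $u$ be a unit vector and $0<c\le1$.

(a) Suppose that $|Ru^m|=1$ and that the above inequality holds up to an additive error $\varepsilon$. As $\varepsilon\to0$, the component of $Ru^{m-1}$ orthogonal to $u$ tends to zero. If this component is zero and $\varepsilon$ is small, then $R$ peaks at $u$ with sharpness $c/2$.

(b) Suppose that $\|R\|_\sigma\le2$ and $|Ru^m|\ge1/2$, and that $|Rx^m|$ has second derivative at most $-c$ at $u$ along every great circle. Let $G$ be the length of the component in (a). Then $|Rx^m|\le|Ru^m|+mG\phi-c\phi^2/4$ for unit $x$ at a sufficiently small angle $\phi$ from $u$.

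All thresholds depend only on $m$ and $c$.

*Proof*

On a great circle through $u$, the form is a trigonometric polynomial $f$ of degree at most $m$. Part (b) is Taylor's formula. Part (a) follows by compactness: any limit as $\varepsilon\to0$ satisfies $|f(\phi)|\le1-c\sin^2\phi$, and when $f'(0)=0$, the quotients $(1-|f(\phi)|)/\sin^2\phi$ converge uniformly on $0<|\phi|\le\pi/2$. □

The last construction, called a *cell*, is a run of fixed length. Tilting its vectors towards an outside vector $z$ adds a multiple of $z^m$ to the residual, with errors that are quadratic in the cell. Thus the errors of many cells do not accumulate, even if they all use the same $z$.

*Lemma 3.5*

There are a finite-dimensional space $F$, unit vectors $p_0,\dots,p_{2r-1}\in F$, tensors $A_0,\dots,A_{2r}$ on $F$, a finite set $\mathcal Y\subset F$ and $\delta\in(0,1/2)$ with the following properties.

(a) $A_i-A_{i+1}=(-1)^ip_i^m$, $A_{i+1}p_i^{m-1}=0$ and $\|A_{2r}\|_\sigma\le1/5$. With a common sharpness, $A_i$ peaks at $p_i$, and $A_0-tp_0^m$ peaks at $p_0$ for $0\le t\le\delta$.

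(b) $A_0-\delta p_0^m=\sum_{y\in\mathcal Y}\pm y^m$.

(c) If $u_i-p_i\perp F$ and $\|u_i\|\le2$, then any prescribed gradients $d_i$ at the $u_i$ are attained by a sum of $O(1)$ packets of size $O(\max\|d_i\|)$, each with two factors in $F$.

(d) Let $z,d\perp F$ have length at most $\theta\le1$. Put $u_i=p_i+1_{i\text{ odd}}z$. There is a tensor $C$ such that the tensors
$$B_i=A_i+\sum_{l\ge i}(-1)^l(u_l^m-p_l^m)-C$$
satisfy
$$B_{i+1}u_i^{m-1}=-1_{i\text{ odd}}d,\qquad B_0=A_0-rz^m+E,$$
where $E$ has zero gradient on $\mathcal Y\cup\{p_0\}$. Both $C$ and $E$ are sums of $O(1)$ packets of size $O(\theta)$, each with two factors in $F$. Modulo $F$, all factors are bounded combinations of $z/\theta$ and $d/\theta$.

*Proof*

Take $b>0$ small and $r\ge b^{-2m}$. Project the vectors $e_i+be_{i+1}$, $0\le i<2r$, onto the hyperplane $F_0$ orthogonal to $\sum_{i\text{ odd}}(e_i+be_{i+1})$. Normalize the projections to obtain $p_i$. Then $\sum_{i\text{ odd}}p_i=0$, and for $i\ne l$,
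$$\langle p_i,p_l\rangle=\frac b{1+b^2}1_{|i-l|=1}+O(1/r).$$
The form
$$\sum_i\big(m\langle p_i,x\rangle^{m-1}\langle d_i,x\rangle-(m-1)\langle d_i,u_i\rangle\langle p_i,x\rangle^m\big)\tag{4}$$
has gradient $d_l+O(b\max\|d_i\|)$ at $u_l$. A Neumann series proves (c).

Use (c) to choose $A_{2r}$ on $F_0$, of spectral norm $O(b^{m-1})$, so that $A_j=A_{2r}+\sum_{l\ge j}(-1)^lp_l^m$ satisfies $A_{i+1}p_i^{m-1}=0$. For unit $x$,
$$|A_jx^m|\le\max_{i\ge j}|\langle p_i,x\rangle|+O(b).$$
Hence a maximizer is within $O(\sqrt b)$ of some $\pm p_i$ with $i\ge j$. The second derivatives there are $-m+O(b)$. For $i>j$, the absolute value at $p_i$ is $1-b^m+O(b^{m+2})$, and the tangential gradient is $O(b^{m-1})$. Since $2m-2>m$, Lemma 3.4(b) excludes these points. So $A_j$ peaks at $p_j$. Fix $b,r$, and choose $\delta$ by Lemma 3.4(a).

Write $A_0-\delta p_0^m$ as a finite sum of terms $\pm y^m$ with $y\ne0$. For each term, add a new orthogonal plane with complex coordinate $w$. Let $F$ be the resulting space. Replace $y^m$ by $\frac13\sum_{\zeta^3=1}(y+\tau\zeta)^m$. The total change is $O(\tau^2)$ and is quadratic in the new planes. Add it to every $A_i$. For small fixed $\tau$, (a) persists by Lemma 3.4(a), and (b) holds with the vectors $3^{-1/m}(y+\tau\zeta)$.

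For (d), first choose $C$ by (c) to obtain the required gradients at the $u_i$. The data are $O(\theta)$. The terms of $E$ that are linear in $F$ cancel, because $\sum_{i\text{ odd}}p_i=0$. The equation for $i=0$ gives $Ep_0^{m-1}=0$.

So far $E$ does not involve the new planes. It therefore has the same gradient $g$ at the three points $y+\tau\zeta$. With $\phi=\langle y,x\rangle/\|y\|^2$, the form
$$\phi^{m-3}\Big(\frac{|w|^2}{\tau^2}\big(m\langle g,x\rangle-(m-3)\langle g,y\rangle\phi\big)-2\langle g,y\rangle\frac{\operatorname{Re}w^3}{\tau^3}\Big)$$
has gradient $g$ at these points and is quadratic in their plane. Adding these forms to $C$ completes the proof. □

## 4. THE LOWER BOUND

Call a finite run *regular* if each of its best rank-1 approximations is unique and $|\lambda_j|\ge|\lambda_1|$ throughout. Call $T$ *$\nu$-accessible* if it is an ordered sum of at most $\nu$ terms $\pm y^m$ with $\|y\|^m\le\|T\|_\sigma$, whose partial sums have spectral norm at most $\frac32\|T\|_\sigma$.

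The following proposition prefixes a given run with a period of growth.

*Proposition 4.1*

There is $C=C(m,\beta)\ge1$ such that, for each power of two $\Lambda\ge4$, there are $\nu_0,C_\Lambda$ with the following property. Let $\nu\ge\nu_0$, and let $T$ be a $\nu$-accessible tensor on $V$ having a regular run of length $k$ and growth $\rho$. Then there is a $C\Lambda^{1/\beta}\nu$-accessible tensor, in dimension at most $\dim V+C_\Lambda\nu$, having a regular run of length at most $k+C\Lambda^{1/\beta}\nu$ and growth at least $\Lambda\rho/3$.

In the proof, *main steps* follow Lemma 3.1 and raise the coefficients from about 1 to about $\Lambda$. They also create cells. The last cells assemble $T$, and earlier cells assemble the error terms needed by later steps. The condition $\beta<1/m$ ensures that there are enough cells. We first build a model with the diagonal tensors $D_\ell(t)$, and then pass to an actual run by Lemma 3.3.

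*Proof*

Scale $T$ so that $\|T\|_\sigma=\Lambda/2$. We choose, in order, a small $\eta$, a small $\theta$ and a large integer $N$, depending only on $m,\beta$. Given $\Lambda$, we then choose $L_0$ large, $\varepsilon$ small and finally $M$. Constants in $O(\cdot)$ are independent of all these parameters. *Bounded* means bounded independently of $\varepsilon$, $M$ and $T$.

*Step 1: the order of the steps.* List the terms $\pm y^m/N$ of Lemma 3.5(b) in $N$ complete rounds (the first phase), followed by $N$ terms $\delta p_0^m/N$ (the second phase). This list has sum $A_0$ and length $N'=O(N)$. Put $s=C_1N^{-1/m}$ and $\omega=1+4s^2$, where $C_1$ is a large constant depending only on the cell.

Let $L$ be the largest multiple of $2N'$ with $\alpha_{L+1}\le\Lambda$ in Lemma 3.1. There is one main step for each of the $LM$ indices. An index $j$ in block $\ell$ has coefficient $c_j=\sigma_j\alpha_\ell$. The *level* $\alpha$ of a step is the number $\alpha_\ell$ of the block in which it occurs.

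Group the blocks into periods of $2N'$. Give each period $M$ cells, in pairs with amplitudes
$$\mu=\pm\Big(1+\frac\delta{2N}\Big)\omega^{m/2}\alpha,$$
where $\alpha$ is the level of its last block. In the $2t$th block of the period, match consecutive pairs of indices with these pairs of cells. The signs in each pair are opposite, so the matching can be chosen such that index $j$ has a vector $z_j$ in its cell with
$$-c_jz_j^m=\mu\cdot(\text{the }t\text{th term of the list}),\qquad\|z_j\|\le s.$$
We call $j$ a *host* of that cell. In odd blocks put $z_j=0$.

Immediately after the last host of a cell, insert its $2r$ *cell steps*, with coefficients $(-1)^i\mu$ and the vectors of Lemma 3.5(d). The vectors $z,d$ of each cell are chosen in Step 3. Renumber all steps as $1,\dots,K$, so that $K=O(LM)$.

*Step 2: the model.* The model space is $\mathbb R^{LM}\oplus Z$. Here $Z$ is the orthogonal sum of $V$, the cells, two coordinates $w_j,f_j$ for each main step, and one final coordinate $f$. For a main step $j$ followed by the main step $j^+$, put
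$$u_j=e_j+z_j+s_jw_j+s(f_j+f_{j^+}),\qquad s_j^2=2s^2-\|z_j\|^2.$$
For the last main step, take $f_{j^+}=f$. Thus $\|u_j\|^2=\omega$. Define
$$d_j=\mu A_0z_j^{m-1}+\sum_{l>j\text{ main}}c_l\langle u_l,u_j\rangle^{m-1}u_l,$$
omitting the first term if $j$ is not a host. Only $j^+$ and hosts of the same cell contribute to the sum. Hence $\|d_j\|=O(\alpha s^{m-1})$ and $\langle d_j,u_j\rangle=O(\alpha s^m)$.

With $e=\langle e_j,x\rangle$ and $\zeta=\langle w_j,x\rangle/s_j$, the form
$$C_j=me^{m-2}\zeta\langle d_j,x\rangle-\langle d_j,u_j\rangle\big((m-2)e^{m-1}\zeta+e^{m-2}\zeta^2\big)$$
has gradient $d_j$ at $u_j$. It consists of three packets of size $O(s\alpha)$.

If the main steps before $j$ fill blocks $1,\dots,\ell-1$ and a fraction $t$ of block $\ell$, put
$$P_j=\sum_ig_iD_i(1)-\sum_{i<\ell}\alpha_iD_i(1)-\alpha_\ell D_\ell(t).\tag{5}$$
Apart from the signs $\sigma_i$, its entries on block $\ell$ are zero at the indices already used and $\alpha_\ell$ at the others. On every other block they are given by $(1-t)b_\ell+tb_{\ell+1}$.

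The model residuals are $R_j=P_j+S_j$, where
$$S_j=T+\sum_{l\ge j\text{ main}}c_l(u_l^m-e_l^m)-\sum_{l\text{ main}}C_l+\sum_{\text{cells}}\mu B_{i(j)}.\tag{6}$$
Here $i(j)$ is the number of steps of the cell taken before $j$.

Expand $c_l(u_l^m-e_l^m-z_l^m)$. Sum its terms $mc_lz_l^{m-1}(u_l-z_l)$ over the remaining hosts of one cell, grouping them by the direction of $z_l$. This gives $O(1)$ packets of size $O(\alpha s^{m-1}\sqrt N)=O(\theta\alpha)$, each with two factors in the cell. These packets, and those of $\mu C$ and $\mu E$ in Lemma 3.5(d), are called *coarse*.

The other terms of the expansion, and those of $C_l$, are called *fine*. There are $O(1)$ fine packets per main step. Each has size $O(s\alpha)$, two factors in $\operatorname{span}(e_l,w_l,f_l,f_{l^+})$, and at least one factor in $Z$.

*Step 3: the tilts.* A period belongs to *band* $h$ if its last level lies in $(2^{-h-1}\Lambda,2^{-h}\Lambda]$. Thus band 0 comes last in time. The number $N_h$ of cells in band $h$ satisfies
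$$N_h\asymp2^{h/\beta}N_0,\qquad N_0\asymp ML_0\Lambda^{-1/\beta}/N'.$$
Let $V_h$ be spanned by $V$ and the coordinates belonging to bands $0,\dots,h$, and put $V_h=V$ for $h<0$. We shall choose $z\in V_{h-3}$ for each cell in band $h$.

A cell whose steps lie ahead contributes $-r\mu z^m$ to (6). Both signs of $\mu$ are available. So $O(\theta^{-m})$ consecutive cells can cancel, in equal portions, any term $\pm y^m$ with $\|y\|^m=O(\alpha)$.

Use cells of level at least $0.9\Lambda$ to cancel the terms of $T$, in their given order. If $\nu_0$ is large, this is possible with an admissible $M$ for which $N_0\asymp\nu\theta^{-m}$. Then
$$K\le C(m,\beta)\Lambda^{1/\beta}\nu.\tag{7}$$

Let $h_1,h_2\ge3$ be the largest integers with $2^{h_1}\theta\le\eta$ and $2^{h_2}s\le\eta$. Use band $h$ to cancel, one packet at a time, the coarse packets of band $h-h_1$ and the fine packets of band $h-h_2$, whenever these bands exist. The fraction of its cells required is
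$$O\big(\theta^{-m}(\theta/\eta)^{1/\beta}+\theta^{-m}s^{-m}(s/\eta)^{1/\beta}\big).$$
Since $1/\beta>m$, this is less than 1 for small $\theta$ and then small $s$. Unused cells receive $z=0$.

Choose the vectors $d$ in the order $h=0,1,\dots$. For a cell in band $h$, let $\mu d$ be the gradient at $z$ of the model residual following its last step. Terms quadratic in cells of bands $h,h+1,\dots$ do not contribute, so the definition is not circular. Inspection of (6) gives $d\in V_{h-2}$.

With these choices,
$$R_j=\Big(P_j\oplus T_j\oplus\bigoplus_{\text{cells}}G_j\Big)+E_j,\qquad\|E_j\|_\sigma=O(\eta\alpha).\tag{8}$$
Here $T_j$ is the part of $T$ assembled so far, and $\|T_j\|_\sigma\le\frac56\alpha$. For each cell, $G_j$ is $\mu$ times a partial sum of the list in Step 1, or is one of the $\mu A_i$.

To verify the bound, observe that $E_j$ consists of the uncancelled packets, at most one partly cancelled packet, and $O(1)$ packets of size $O(\theta\alpha)$ from a cell whose steps are in progress. By the choice of $h_1,h_2$, all have size $O(\eta\alpha)$. Each uncancelled packet is quadratic in its own cell or its own four coordinates, and each coordinate belongs to $O(1)$ of these spaces. Their absolute values therefore sum to $O(\eta\alpha)$ on the unit ball.

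The same bound for the terms defining $d$ gives $\|d\|=O(\theta^{m-1})\le\theta$ inductively, as Lemma 3.5(d) requires.

We now have
$$R_{j+1}u_j^{m-1}=0,\qquad R_ju_j^{m-1}=c_j\|u_j\|^{2m-2}u_j.\tag{9}$$
For a cell step, this follows from the choice of $d$. For a main step in band $h$, it follows from the choice of $C_j$: the vector $u_j$ is orthogonal to $V_{h-2}$, the entry of $P_{j+1}$ at $j$ is zero, and the error $E$ of its cell has zero gradient at $z_j$.

*Step 4: the maxima in the model.* We claim that $R_j$ peaks at $u_j/\|u_j\|$, with a sharpness independent of $\varepsilon,M,T$. By (9), the absolute value there is $\omega^{m/2}\alpha$ for a main step and at least $|\mu|$ for a cell step. Take $L_0$ so large that consecutive levels differ by a sufficiently small multiple of $s^{2m}\alpha$.

For an orthogonal sum and a unit vector $x$, we have $|(\bigoplus Q_a)x^m|\le\max_a\|Q_a\|_\sigma\|x_a\|$. By (8), a unit vector with $|R_jx^m|\ge(1-\eta)\alpha$ is therefore within $O(\sqrt\eta)$, up to sign, of one of the following:

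1. $u_j/\|u_j\|$;
2. $u_i/\|u_i\|$ for a later main step $i$ in the same or the next block;
3. the vector $p_0$ of a cell with $t\ge1$ hosts remaining, all in the second phase.

Each of these is within $O(\eta)$ of the peak of a summand in (8). So Lemma 3.4(b) applies to $R_j/\alpha$ at each of them. In case 1, the tangential gradient is zero by (9).

In case 2, suppose first that the main step $i^-$ preceding $i$ satisfies $i^-\ge j$. Hosts of one cell are at least two blocks apart. Hence $u_{i^-}$ is the only vector among $u_j,\dots,u_{i-1}$ not orthogonal to $u_i$, and
$$R_ju_i^{m-1}=c_i\omega^{m-1}u_i+c_{i^-}s^{2m-2}u_{i^-}-\sigma_i\Delta e_i,$$
where $0\le\Delta\le\alpha$ comes from (5). The signs of $c_i$ and $c_{i^-}$ are opposite. The absolute value at $u_i/\|u_i\|$ is thus below $|c_i|\omega^{m/2}$ by at least $(\alpha s^{2m}+\Delta)/2$. The tangential gradient is $O(\alpha s^{2m-2}+s\Delta)$. Since $4m-4>2m$, all nearby values are at most $(\omega^{m/2}-s^{2m}/4)\alpha$.

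If instead $i^-<j$, then $j$ is a cell step. The same argument without the middle term bounds the nearby values by $|c_i|\omega^{m/2}\le|\mu|-\delta\alpha/(4N)$.

In case 3, compare $R_j$ with the residual at the first step of that cell. Only the $t$ remaining hosts change the gradient at $p_0$. The absolute value is $|\mu|(1-t\delta/N)$, and the tangential gradient is $O(\alpha s^{m-1}\sqrt t)$. As $Ns^{2m-2}\to0$, the nearby values are at most $|\mu|(1-3\delta/(4N))$. This is below $\omega^{m/2}\alpha$ by at least $\delta\alpha/(5N)$. The claim follows.

*Step 5: a continuity estimate.* For all cells, the components of $z$ and $d$ in $\mathbb R^{LM}$ have bounded $\ell_1$-norm. We prove this by induction on the band. For $z$, it follows from the statement for the factors of the packets being cancelled.

For $d$, consider the contributions to the gradient at $z$. The diagonal part contributes a bounded multiple of $\sum_i|\langle z,e_i\rangle|^{m-1}$. A coarse packet contributes a bounded multiple of the squared length of the projection of $z$ on its cell. The fine packets involve boundedly many coordinates each, and each coordinate occurs in boundedly many of them. These contributions are summable, and there is at most one partly cancelled packet. The number of bands is bounded, so the assertion follows.

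Consequently, $S_j$ is bounded on the set
$$\{(Y,x_Z):\|Y\|_{2m-2}+\|x_Z\|\le1\}.$$
For coarse packets, use the two factors in the cell. For fine packets, use the factor in $Z$ and Hölder's inequality with $\frac12+\frac{m-1}{2m-2}=1$. By polarization, $S_j$ has a bounded Lipschitz constant for this norm on bounded sets. The same holds for any subsum of the uncancelled packets.

*Step 6: an exact run.* Take $W$ and $v_i$ from Lemma 3.3. Let $\Xi:\mathbb R^{LM}\oplus Z\to W\oplus Z$ send $e_i$ to $v_i$ and fix $Z$. Define $\tilde P_j$ by (5) with $X$ in place of $D$, and put
$$\tilde u_j=\Xi u_j,\qquad\tilde R_jx^m=\tilde P_jx^m+S_j(\Xi^\top x)^m.$$
Then $\tilde R_j-\tilde R_{j+1}=c_j\tilde u_j^m$ exactly.

Let $o(1)$ now refer to $\varepsilon\to0$, uniformly in $M,T,j$. For a unit vector $x=(x_W,x_Z)$, take $y$ from Lemma 3.3(b) for $x_W$, and put $\hat x=(y,x_Z)$. Step 5 gives
$$\|\hat x\|\le1+o(1),\quad\tilde R_jx^m=R_j\hat x^m+o(1),\quad\langle\tilde u_j,x\rangle=\langle u_j,\hat x\rangle+o(1).$$
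By Lemma 3.3(a) and the $\ell_1$ bound, $\|\tilde u_j\|=\|u_j\|+o(1)$. Moreover, for $x=\tilde u_j/\|\tilde u_j\|$, the vector $\hat x$ is within $o(1)$ of $u_j/\|u_j\|$ in the norm of Step 5. Both are bounded in $\ell_2$, so their main components are also close in $\ell_m$. Hence $\tilde R_j\tilde u_j^m=R_ju_j^m+o(1)$.

Thus $\tilde R_j$ satisfies the peak inequality of Step 4 up to $o(1)$. By Lemma 3.4(a), the vectors $\tilde R_{j+1}\tilde u_j^{m-1}$ are $o(1)$.

We interpolate these vectors by the gradients of one tensor $\tilde C$, treating bands $0,1,\dots$ in turn. In each band, first use Lemma 3.5(c) for the cells. This disturbs only their hosts and the cell steps in bands of larger index. Then treat each main step by a single term of (4), with $w_j/s_j$ in place of $p_i$. This disturbs only cell steps in bands of larger index.

The corrections made in one such operation are quadratic in mutually orthogonal spaces, and the number of operations is bounded. So $\tilde C$ consists of $O(K)$ packets, and each of its subsums has spectral norm $o(1)$.

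Now $\tilde R_{j+1}-\tilde C$ has zero gradient at $\tilde u_j$. By Lemma 3.4(a), the unique best rank-1 approximation of $\tilde R_j-\tilde C$ is $c_j\tilde u_j^m$. Algorithm 2.1, applied to $T'=\tilde R_1-\tilde C$, therefore performs exactly these $K$ steps. Its first coefficient has absolute value $\omega^{m/2}\le3/2$, and none of the others is smaller.

*Step 7: continuation and accessibility.* After these steps the residual is $T+J$. The tensor $J$ consists of $\tilde P_{K+1}\oplus\bigoplus\mu A_{2r}$ and corrections of total spectral norm $O(\eta\Lambda)$ that are quadratic in $V^\perp$. By Lemmas 3.1 and 3.5(a), $|Jx^m|\le0.45\Lambda\|x_{V^\perp}\|^2$ for unit $x$.

Every residual $Q$ at which the given run takes a step has $\|Q\|_\sigma\ge\Lambda/2$. Therefore
$$|(Q+J)x^m|\le\|Q\|_\sigma\big(\|x_V\|^m+0.9\|x_{V^\perp}\|^2\big),$$
and all maximizers lie in $V$. So the given run follows unchanged. The combined run is regular and has growth at least $\Lambda\rho/3$. Its length is bounded by (7), and the added dimension is at most $C_\Lambda\nu$.

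It remains to write $T'$ as an ordered sum. Begin with $\tilde P_1=\sum_\ell g_\ell X_\ell(1)$. Put $k_\ell=1+\lceil10|g_\ell|\rceil$, and pass through block $\ell$ exactly $k_\ell$ times with weight $g_\ell/k_\ell$. Interleave the blocks by placing the $i$th of these terms at time $i/(k_\ell M)$.

At time $t\le1$, the corresponding diagonal tensor has signed entries within $0.1+O(L/M)$ of $tb_1$. By Lemma 3.3(b), the partial sums have spectral norm at most $1.2$ when $\varepsilon$ is small and $\nu_0$ is large. There are $O(LM)$ terms, since $\|g\|_1=O(L)$.

Then append the polarizations of the $O(K)$ remaining packets of $T'$, one packet at a time. By Steps 3, 5 and 6, their partial sums have spectral norm $O(\eta)+o(1)$. Since $\|T'\|_\sigma\ge1$, the tensor $T'$ is $O(K)$-accessible, and (7) completes the proof. □

We can now state the main result.

*Theorem 4.1*

Let $m\ge3$ and $0<\beta<1/\max\{4,m\}$. There is $c=c(m,\beta)>0$ such that, for all $k,n\ge1$,
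$$ck^\beta\le g_m(k)\le(27k)^{1/4},\qquad cn^\beta\le\rho_m(n)\le(27n^{m-1})^{1/4}.$$
The lower bounds are given by regular runs. In particular,
$$\lim_{k\to\infty}\frac{\log g_m(k)}{\log k}=\frac14\qquad\text{for }m=3,4.$$

*Proof*

The upper bounds are Theorem 2.1. For the lower bounds, choose $\beta<\beta'<1/\max\{4,m\}$ and use Proposition 4.1 with $\beta'$. Its constant $C$ is independent of $\Lambda$, so we can fix $\Lambda$ such that $B=C\Lambda^{1/\beta'}$ satisfies $B^\beta\le\Lambda/3$.

A non-zero rank-1 tensor is $\nu_0$-accessible and has a regular run of one step. Applying the proposition $t$ times gives a regular run with growth at least $B^{\beta t}$. Its length and dimension are at most a constant times $B^t$. Since $g_m$ and $\rho_m$ are non-decreasing, the result follows. □

*Remark 4.1*

The best approximations in a regular run are unique, so its terms depend continuously on the tensor. The lower bounds therefore hold on non-empty open sets of tensors, however ties are broken.

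*Remark 4.2*

The proof that $|\lambda_k|\le(27k)^{1/4}|\lambda_1|$ applies to matching pursuit with any dictionary of unit vectors. By Banach's theorem, our third-order runs are also runs of the method with unrestricted rank-1 terms. Taking the outer product with fixed unit vectors extends them to every higher order. Hence the exponent $1/4$ is also exact for matching pursuit, and for the successive rank-1 decomposition of general real tensors of every order $m\ge3$.
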